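\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\Bb{\mathbb{B}}
\def\Cc{\mathcal{C}}
\def\Fc{\mathcal{F}}
\def\Lc{\mathcal{L}}
\def\Rc{\mathcal{R}}
\def\Vc{\mathcal{V}}
\def\Yc{\mathcal{Y}}
\def\Zc{\mathcal{Z}}
\def\NN{\mathfrak{NN}}
\def\eps{\varepsilon}
\newcommand{\step}[1]{\par\medskip\noindent\textit{#1}}

\title{A Short Proof of Convergence for the Facelift Discretization\\ of BSDEs with a Constraint on the Gains-Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

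\begin{abstract}
Kharroubi, Lim and Warin proved that a BSDE which is facelifted at the dates of a grid converges, as the mesh vanishes, to the minimal solution of the BSDE with a convex constraint on the gains process. We give a short proof of this theorem under the same assumptions. It rests on one change of measure, the Clark--Ocone formula for a Gaussian vector, and It\^o's formula. It needs no viscosity solutions, no penalization and no prior knowledge of the minimal solution, whose existence is a by-product. We then give a short convergence proof for the associated neural network scheme, after amending its definition.
\end{abstract}

\section{Introduction}
This paper concerns the time discretization of the constrained backward stochastic differential equation (BSDE)
\[
Y_t=g(X_T)+\int_t^Tf(s,X_s,Y_s,Z_s)ds-\int_t^TZ_s\cdot dB_s+K_T-K_t,
\qquad Z_t\in\sigma(t,X_t)^\top\Cc .
\]
The process $X$ is a diffusion with volatility $\sigma$ driven by the Brownian motion $B$, the set $\Cc$ is compact and convex, and $K$ is nondecreasing. The minimal solution models a super-replication price under portfolio constraints. It was constructed by duality in \cite{CKS98} and by penalization in \cite{Peng99}. Bouchard, Elie and Moreau \cite{BEM18} established its regularity, and showed that before time $T$ it is invariant under the facelift operator of \cite{BCS98}.

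Kharroubi, Lim and Warin \cite{KLW} proposed to solve the unconstrained BSDE between the dates of a grid and to apply the facelift at these dates. Their main theorem \cite[Section 3.2]{KLW} says that the resulting value functions increase to the minimal solution as the grid is refined. For the upper bound they invoke \cite{BEM18}, which rests on a dual singular control problem. For the lower bound they prove space and time regularity estimates uniform in the grid, and show that the limit is a viscosity supersolution of each penalized PDE. They conclude with a PDE comparison principle and the limit theorem of \cite{Peng99}. We know of no other proof. An analogous result for constraints on jumps is in \cite{KLP15}, and \cite{KLW} mentions forthcoming work of Chassagneux, Elie and Kharroubi which treats super-replication prices by duality.

Our proof uses none of these tools. It consists of three observations.

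First, a solution of the constrained BSDE which dominates $\varphi(X_r)$ at time $r$ dominates its facelift just before $r$. Hence every solution dominates the scheme. The device used here, a large drift acting for a short time, is classical: see \cite{BCS98} and \cite{BEM18}, where it is applied to the dual problem.

Second, the scheme already satisfies the constraint \emph{between} the grid dates, up to an $L^2$ error of the order of the square root of the mesh. When $\sigma$ is constant, the hedge of a facelifted payoff is an average of its gradients and so stays in $\Cc$. This is known, and it fails for general $\sigma$ \cite{CEK15}. We freeze $\sigma$ in space over one step and bound the error by the It\^o isometry.

Third, the gains processes of the scheme form a Cauchy sequence, so the limit of the scheme solves the constrained BSDE. It is then minimal by the first observation. This passage to the limit is an easy case of Peng's monotonic limit theorem \cite{Peng99}, see also \cite{BP90}. We prove it by one application of It\^o's formula, in the spirit of the truncation method of Boccardo and Murat \cite{BM92}.

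Section \ref{sec2} lists the assumptions and the classical facts that we use. Section \ref{sec3} states and proves the main theorem. Section \ref{sec4} is a complement on the second convergence theorem of \cite{KLW}, which concerns neural networks. The amendments made there are explained in Remark \ref{rem}.

\section{The constrained BSDE and the facelift}\label{sec2}
\subsection{Assumptions and minimal solution}
Let $B$ be a $d$-dimensional Brownian motion on $[0,T]$. Let $\Cc\subset\R^d$ be compact and convex with $0\in\Cc$. The assumptions are those of \cite{KLW}.

\medskip\noindent\textbf{(H$b,\sigma$)} The measurable maps $b,\sigma:[0,T]\times\R^d\to\R^d,\R^{d\times d}$ are bounded, and Lipschitz in $x$ uniformly in $t$. The matrix $\sigma$ is invertible and $\sigma^{-1}$ is bounded.

\medskip\noindent\textbf{(H$f,g$)} The function $g:\R^d\to\R$ is Lipschitz and $|g|\le M_g$. The function $f:[0,T]\times\R^d\times\R\times\R^d\to\R$ is continuous, Lipschitz in $(x,y,z)$ uniformly in $t$, and $|f(t,x,y,z)|\le M_f(1+|y|+|z|)$.

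\medskip
Given $(t,x)\in[0,T)\times\R^d$, let $X=X^{t,x}$ solve
\[
dX_s=b(s,X_s)ds+\sigma(s,X_s)dB_s,\qquad X_t=x.
\]
We work in the augmented filtration $(\Fc_s)$ of $(B_s-B_t)_{s\ge t}$ and write $\|V\|^2=\E\int_t^T|V_s|^2ds$. In Sections \ref{sec2} and \ref{sec3}, $C$ denotes a constant that depends neither on $(t,x)$ nor on any grid.

A \emph{supersolution} is a triple $(U,V,A)$ such that
\begin{equation}\label{super}
U_s=U_t-\int_t^sf(u,X_u,U_u,V_u)du+\int_t^sV_u\cdot dB_u-A_s .
\end{equation}
Here $U$ and $A$ are c\`adl\`ag and adapted with square integrable suprema, $A$ is nondecreasing, and $V$ is predictable with $\|V\|<\infty$. For a \emph{subsolution}, $A$ is nonincreasing instead. A \emph{constrained solution} is a supersolution on $[t,T]$ with
\[
U_T=g(X_T),\qquad V_s\in\sigma(s,X_s)^\top\Cc\quad ds\otimes d\P\text{-a.e.}
\]
The constraint implies $|V|\le C$. A constrained solution $(Y,Z,K)$ is \emph{minimal} if $Y\le U$ for every constrained solution $(U,V,A)$. We then set $v(t,x)=Y_t$. The existence of a minimal solution, due to \cite{Peng99}, will follow from our proof.

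\subsection{Classical tools}
\paragraph{Lipschitz BSDEs \cite[Sections 2 and 4]{EKPQ97}.} For $r\in[t,T]$ and $\varphi$ Lipschitz, equation \eqref{super} on $[t,r]$ with $A=0$ and terminal value $\varphi(X_r)$ has a unique solution $(\Yc,\Zc)$. The function $P_{t,r}\varphi(x):=\Yc_t$ is continuous in $(t,x)$ and Lipschitz in $x$. Moreover $\Yc_s=P_{s,r}\varphi(X_s)$, so $P_{t,s}P_{s,r}=P_{t,r}$. By the comparison theorem, a supersolution with $U_{r-}\ge\varphi(X_r)$ satisfies $U\ge\Yc$ on $[t,r)$, and symmetrically for subsolutions. In particular $P_{t,r}$ preserves order.

Let $\mu(s)=(M_g+1)e^{M_f(T-s)}-1$ and $M=\mu(0)$. With $V=0$, the function $\mu$ is a supersolution and $-\mu$ is a subsolution. Hence every constrained solution satisfies $U\ge-M$, and
\begin{equation}\label{bound}
|\varphi|\le\mu(r)\quad\Longrightarrow\quad|P_{t,r}\varphi|\le\mu(t).
\end{equation}

\paragraph{The Clark--Ocone formula \cite[Propositions 1.2.4 and 1.3.14]{Nu06}.} Let $a$ be a deterministic bounded measurable function with values in the invertible matrices, and let $G=x+\int_r^{r'}a_sdB_s$. Then $G$ has a density and, for $\varphi$ Lipschitz,
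\begin{equation}\label{CO}
\varphi(G)=\E[\varphi(G)]+\int_r^{r'}a_s^\top\E[D\varphi(G)|\Fc_s]\cdot dB_s .
\end{equation}

\paragraph{The facelift.} Let $\delta(y)=\max_{p\in\Cc}p\cdot y$. For bounded $\varphi$, set
\[
F[\varphi](x)=\sup_{y\in\R^d}\{\varphi(x+y)-\delta(y)\}.
\]
The operator $F$ preserves order and commutes with the addition of constants. Since $\delta\ge0=\delta(0)$, we have $\varphi\le F[\varphi]\le\sup\varphi$. Since $\delta$ is subadditive, $\psi=F[\varphi]$ satisfies $\psi(x+y)\le\psi(x)+\delta(y)$. Therefore
\begin{equation}\label{FL}
F[\psi]=\psi,\qquad\psi\text{ is }C\text{-Lipschitz},\qquad D\psi\in\Cc\ \text{ a.e.}
\end{equation}
The last property holds because $D\psi\cdot y\le\delta(y)$ for all $y$ and $\Cc$ is closed and convex.

\section{Time discretization of the constraint}\label{sec3}
\subsection{The discretely constrained BSDE}
Let $\Rc=\{0=r_0<\dots<r_\kappa=T\}$ be a grid with mesh $|\Rc|$. Set $v^\Rc(T,\cdot)=\tilde v^\Rc(T,\cdot)=F[g]$ and, for $s\in[r_k,r_{k+1})$,
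\[
\tilde v^\Rc(s,\cdot)=P_{s,r_{k+1}}v^\Rc(r_{k+1},\cdot),\qquad
v^\Rc(s,\cdot)=\begin{cases}F[\tilde v^\Rc(s,\cdot)]&\text{if }s=r_k,\\ \tilde v^\Rc(s,\cdot)&\text{otherwise.}\end{cases}
\]
These are the value functions of the discretely constrained BSDE of \cite[Section 3.1]{KLW}. By \eqref{bound} they are bounded by $M$.

Given $(t,x)$, we call \emph{cells} the intervals $[r,r']$ into which $\Rc$ cuts $[t,T]$. Put
\[
\tilde Y^\Rc_s=\tilde v^\Rc(s,X_s)\quad\text{for }s<T,\qquad\tilde Y^\Rc_T=g(X_T).
\]
On each $[r,r')$ this process solves the unconstrained BSDE with terminal value $\tilde Y^\Rc_{r'-}=v^\Rc(r',X_{r'})\ge\tilde Y^\Rc_{r'}$. Joining the pieces gives a supersolution $(\tilde Y^\Rc,Z^\Rc,K^\Rc)$, in which $K^\Rc$ adds up the finitely many downward jumps of $\tilde Y^\Rc$.

\subsection{Convergence to the minimal solution}
Let $\Rc^1\subset\Rc^2\subset\cdots$ be grids with $|\Rc^n|\to0$.

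\begin{Theorem}\label{main}
Under \textbf{(H$b,\sigma$)} and \textbf{(H$f,g$)}, the sequences $(v^{\Rc^n})_n$ and $(\tilde v^{\Rc^n})_n$ are nondecreasing. For every $(t,x)\in[0,T)\times\R^d$ the minimal solution exists, and
\[
\lim_{n\to\infty}v^{\Rc^n}(t,x)=\lim_{n\to\infty}\tilde v^{\Rc^n}(t,x)=v(t,x).
\]
\end{Theorem}

The proof relies on two lemmas, one for each inequality.

\begin{Lemma}\label{lemA}
Let $(U,V,A)$ be a constrained solution, let $r\in(t,T]$, and let $\varphi$ be Lipschitz with $|\varphi|\le M$. If $U_r\ge\varphi(X_r)$, then $U_{r-}\ge F[\varphi](X_r)$.
\end{Lemma}

\begin{proof}
Fix $y\in\R^d$ and $s\in[t,r)$, and put $h=r-s$. By Girsanov's theorem there is a probability $\Q\sim\P$ under which
\[
dW_u=dB_u-h^{-1}\sigma(u,X_u)^{-1}y\,\mathbf 1_{[s,r]}(u)du
\]
defines a Brownian motion. Then $X_r=X_s+y+\int_s^rb\,du+\int_s^r\sigma\,dW$, so that $\E^\Q[|X_r-X_s-y|\,|\,\Fc_s]\le C\sqrt h$.

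Let $\tau=\inf\{u\ge s:U_u>M\}\wedge r$. We have $U_\tau\ge\varphi(X_r)$, by assumption if $\tau=r$ and because $U_\tau\ge M$ otherwise. On $[s,\tau)$ the processes $U$ and $V$ are bounded, hence so is the driver. The constraint gives $V_u\cdot\sigma(u,X_u)^{-1}y\le\delta(y)$. As $\delta(y)\ge0$, equation \eqref{super} yields
\[
U_s\ge\varphi(X_r)-Ch-\delta(y)-\int_s^\tau V_u\cdot dW_u .
\]
Taking $\E^\Q[\,\cdot\,|\Fc_s]$, we obtain
\[
U_s\ge\varphi(X_s+y)-\delta(y)-Ch-C\,\mathrm{Lip}(\varphi)\sqrt h\qquad\text{a.s.}
\]
Let $s\uparrow r$ along a sequence, then take the supremum over a countable dense set of $y$.
\end{proof}

\begin{Lemma}\label{lemB}
There is $h_0>0$, independent of $(t,x)$, with the following property. If $|\Rc|\le h_0$, there is a predictable process $V^\Rc$ such that
\[
V^\Rc_s\in\sigma(s,X_s)^\top\Cc\qquad\text{and}\qquad\|Z^\Rc-V^\Rc\|^2\le C|\Rc|.
\]
\end{Lemma}

\begin{proof}
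Take a cell $[r,r']$ of length $h$. The function $\varphi=v^\Rc(r',\cdot)$ satisfies \eqref{FL}. For $s\in(r,r']$, define
\[
a_s=\sigma(s,X_r),\qquad G=X_r+\int_r^{r'}a_sdB_s,\qquad p_s=\E[D\varphi(G)|\Fc_s].
\]
Then $p_s\in\Cc$ by convexity, and we set $V^\Rc_s=\sigma(s,X_s)^\top p_s$. Since $\E|X_s-X_r|^2\le Ch$,
\begin{equation}\label{freeze}
\E|X_{r'}-G|^2+\E\int_r^{r'}|V^\Rc_s-a_s^\top p_s|^2ds\le Ch^2 .
\end{equation}
Apply \eqref{CO} conditionally on $\Fc_r$ and subtract it from the BSDE on the cell. With $f_s=f(s,X_s,\tilde Y^\Rc_s,Z^\Rc_s)$, this gives
\[
\varphi(X_{r'})-\varphi(G)+\int_r^{r'}f_sds=\big(\tilde Y^\Rc_r-\E[\varphi(G)|\Fc_r]\big)+\int_r^{r'}(Z^\Rc_s-a_s^\top p_s)\cdot dB_s .
\]
The two terms on the right are orthogonal in $L^2$, and $|f_s|\le C(1+|Z^\Rc_s-V^\Rc_s|)$. By the It\^o isometry and \eqref{freeze}, the finite number $e=\E\int_r^{r'}|Z^\Rc_s-V^\Rc_s|^2ds$ satisfies
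\[
e\le Ch^2+Ch\,\E\int_r^{r'}|f_s|^2ds\le Ch^2+Ch\,e .
\]
Hence $e\le2Ch^2$ as soon as $Ch\le1/2$. It remains to sum over the cells.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $(t,x)$. We write $v^n,\tilde v^n,Y^n,Z^n,K^n,V^n$ for $v^\Rc,\tilde v^\Rc,\tilde Y^\Rc,Z^\Rc,K^\Rc,V^\Rc$ with $\Rc=\Rc^n$, and $f^n_s=f(s,X_s,Y^n_s,Z^n_s)$.

\step{Step 1. The scheme increases and stays below every constrained solution.}
Let $r<r'$ be consecutive points of $\Rc^{n+1}$. By the flow property of $P$, we have $\tilde v^j(s,\cdot)=P_{s,r'}v^j(r',\cdot)$ for $s\in[r,r')$ and $j=n,n+1$. So if $v^n\le v^{n+1}$ at time $r'$, then $\tilde v^n\le\tilde v^{n+1}$ on $[r,r')$, and $v^n(r,\cdot)\le F[\tilde v^n(r,\cdot)]\le v^{n+1}(r,\cdot)$. By backward induction both sequences are nondecreasing. Let $Y=\lim_n\uparrow Y^n$.

Let $(U,V,A)$ be a constrained solution. Suppose that $U_{r'}\ge Y^n_{r'}$ at the right end of a cell $[r,r']$, as is the case for $r'=T$. Apply Lemma \ref{lemA} to $\varphi=g$ if $r'=T$, and to $\varphi=\tilde v^n(r',\cdot)$ otherwise. It gives $U_{r'-}\ge v^n(r',X_{r'})$, so $U\ge Y^n$ on $[r,r')$ by comparison. By induction $U\ge Y^n$ on $[t,T]$. Hence $U\ge Y$.

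\step{Step 2. The sequence $(Z^n)$ converges to a process satisfying the constraint.}
We may assume $|\Rc^n|\le h_0$. We have $|Y^n|+|V^n|\le C$, and Lemma \ref{lemB} gives $\|Z^n\|\le C$. Using the growth of $f$ and taking expectations in \eqref{super}, we get
\begin{equation}\label{apriori}
\|f^n\|+\E[K^n_T]\le C .
\end{equation}
Let $m\ge n$, $\lambda\ge1$ and $\Gamma=Y^m-Y^n\ge0$. The jumps of $\Gamma$ are at most $\Delta K^n$. So $e^{-\lambda\Gamma}$ takes values in $(0,1]$ and its jumps are at least $-\lambda\Delta K^n$. It\^o's formula for this process gives
\[
\frac{\lambda^2}2\,\E\int_t^Te^{-\lambda\Gamma_s}|Z^m_s-Z^n_s|^2ds\le1+\lambda\,\E\Big[\int_t^T|f^m_s-f^n_s|ds+K^n_T\Big]\le C\lambda .
\]
Now multiply $|V^m-V^n|^2$ by $e^{-\lambda\Gamma}+\lambda\Gamma\ge1$. For the first term we use the last estimate and Lemma \ref{lemB}. For the second we use $|V^m-V^n|\le C$. This gives
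\[
\|V^m-V^n\|^2\le\frac C\lambda+C|\Rc^n|+C\lambda\,\E\int_t^T(Y_s-Y^n_s)ds .
\]
Letting $n\to\infty$ and then $\lambda\to\infty$ shows that $(V^n)$ is a Cauchy sequence. Its limit $Z$ satisfies the constraint because $\Cc$ is closed. By Lemma \ref{lemB}, $\|Z^n-Z\|\to0$.

\step{Step 3. The limit is the minimal solution.}
We have $\|f^n-f(\cdot,X,Y,Z)\|\to0$. Along a subsequence, both integrals in the equation \eqref{super} for $(Y^n,Z^n,K^n)$ therefore converge a.s., uniformly in $s$. So $K^n$ converges pointwise to an adapted nondecreasing process $K$, the triple $(Y,Z,K)$ satisfies \eqref{super}, and $K_T\in L^2$.

Since $Y+K$ is continuous, $Y$ has one-sided limits and $Y_{s+}\le Y_s$. Conversely $Y_{s+}\ge Y^n_{s+}=Y^n_s$ for all $n$. Hence $Y$ and $K$ are c\`adl\`ag (this argument is from \cite{Peng99}). As $Y_T=g(X_T)$, the triple $(Y,Z,K)$ is a constrained solution. It is minimal by Step 1. Thus $v(t,x)=Y_t=\lim_n\tilde v^n(t,x)$.

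\step{Step 4. The two sequences have the same limit.}
They can differ at $t$ only if $t\in\Rc^n$. In that case let $r'$ be the next grid point and $\varphi=v^n(r',\cdot)$. Then
\[
\tilde v^n(t,x)=\E\Big[\varphi(X_{r'})+\int_t^{r'}f^n_sds\Big].
\]
By \eqref{FL} and \eqref{apriori}, $|\tilde v^n(t,\cdot)-\varphi|\le C|\Rc^n|^{1/2}$ on all of $\R^d$. Applying $F$ and using $F[\varphi]=\varphi$, we get the same bound for $|v^n(t,\cdot)-\varphi|$. Hence $|v^n-\tilde v^n|\le C|\Rc^n|^{1/2}$.
\end{proof}

The two corollaries drawn in \cite[Section 3.2]{KLW} can also be obtained without \cite{BEM18}, by a standard barrier argument.

\begin{Corollary}\label{cor}
The convergence in Theorem \ref{main} is uniform on $[0,T)\times Q$ for every compact $Q\subset\R^d$. Moreover, for $u^n=v^{\Rc^n}$ or $u^n=\tilde v^{\Rc^n}$,
\[
\E\Big[\sup_{s\in[t,T)}|u^n(s,X_s)-Y_s|^2\Big]+\|Z^{\Rc^n}-Z\|^2\longrightarrow0 .
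\]
\end{Corollary}

\begin{proof}
Let $r\in\Rc^n$, $s<r$, $\eta=\sqrt{r-s}$ and $\varphi=v^n(r,\cdot)$. We claim that $|u^n(s,\cdot)-\varphi|\le C\eta$. By boundedness we may assume $M_f\eta^2\le1/2$. A mollification $\varphi_\eta$ of $\varphi$ at scale $\eta$ satisfies \eqref{FL}, $|\varphi_\eta-\varphi|\le c_1\eta$ and $|D^2\varphi_\eta|\le c_1/\eta$, where $c_1$ depends only on $d$ and $\Cc$. For $u\in[s,r]$, put
\[
w^\pm(u,\cdot)=\varphi_\eta\pm c_1\eta\pm c_2(r-u)/\eta .
\]
With $\Lc$ the generator of $X$, we have
\[
|\Lc w^\pm+f(\cdot,w^\pm,\sigma^\top Dw^\pm)|\le C/\eta+M_fc_2\eta\le c_2/\eta
\]
for the choice $c_2=2C$. By It\^o's formula, $w^+(\cdot,X)$ is a supersolution and $w^-(\cdot,X)$ is a subsolution. Since $F[w^+]=w^+$, backward induction gives $w^-\le\tilde v^n\le v^n\le w^+$ on $[s,r)$. This proves the claim.

For $s\le s'<T$, use the claim with $r$ the first grid point strictly after $s'$:
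\[
|u^n(s,x)-u^n(s',x')|\le C\big((s'-s+|\Rc^n|)^{1/2}+|x-x'|\big).
\]
With this estimate, pointwise convergence implies uniform convergence on $[0,T)\times Q$. The last assertion follows from $Y_s=v(s,X_s)$, dominated convergence and Step 2 above.
\end{proof}

\section{Approximation by neural networks}\label{sec4}
In this section the grid $\Rc$ is fixed, $M$ may be any bound on $|v^\Rc|$ and $|\tilde v^\Rc|$, and $[a]_M=\max(-M,\min(a,M))$.

\subsection{Approximation of the facelift}
Let $\rho\in C^1(\R)$ be bounded and nonconstant. Let $\NN_m$ be the set of functions $x\mapsto\sum_{i=1}^m\lambda_i\rho(\alpha_i\cdot x+\beta_i)$. By \cite{Ho91}, $\bigcup_m\NN_m$ is dense in $L^2(\nu)$ for every probability $\nu$ on $\R^d$. It is also dense in $C^1(\R^d)$ for the uniform convergence of functions and gradients on compact sets.

Let $\Bb_\eps$ be the closed ball of center $0$ and radius $1/\eps$, and let $\Cc_\eps$ be the closed $\eps$-neighborhood of $\Cc$. For a random vector $\xi$, put $\|u\|_{\xi,\eps}^2=\E[u(\xi)^2\mathbf 1_{\Bb_\eps}(\xi)]$. In \cite{KLW} the facelift of a function $\psi$ is computed from the problem
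\begin{equation}\label{NNF}
\text{minimize }\|N-\psi\|_{\xi,\eps}\text{ over }N\in\NN_m\text{ with }DN\in\Cc_\eps,\ N\ge\psi-\eps\text{ on }\Bb_\eps .
\end{equation}
Minima need not be attained, so every problem over networks with $m$ neurons may be solved up to an error $1/m$.

\begin{Proposition}\label{propF}
Let $\varphi$ be bounded and continuous with $|F[\varphi]|\le M$. There are $m(\eps)$ and $\omega(\eps)$, depending on $\varphi$ and $\xi$, such that $\omega(\eps)\to0$ as $\eps\to0$ and the following holds. If $m\ge m(\eps)$ and $|\psi-\varphi|\le\eps/2$ on $\Bb_\eps$, every solution $N$ of \eqref{NNF} satisfies
\[
\E\big|[N(\xi)]_M-F[\varphi](\xi)\big|^2\le\omega(\eps).
\]
\end{Proposition}

\begin{proof}
Write $\phi=F[\varphi]$ and $\|\cdot\|_\eps=\|\cdot\|_{\xi,\eps}$. The mollifications of $\phi$ have gradients in $\Cc$. So for some $m(\eps)\ge1/\eps$ there is $N'\in\NN_{m(\eps)}$ with $|N'-\phi|\le\eps/2$ and $DN'\in\Cc_\eps$ on $\Bb_\eps$. It is admissible in \eqref{NNF}, whence
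\[
\|N+2\eps-\varphi\|_\eps\le\|\phi-\varphi\|_\eps+5\eps .
\]
Integrating $DN$ along segments and using $N\ge\varphi-2\eps$, we get for $x\in\Bb_\eps$
\[
N(x)+2\eps\ \ge\ \phi_\eps(x):=\sup_{y:\,x+y\in\Bb_\eps}\{\varphi(x+y)-\delta(y)-\eps|y|\}\ \ge\ \varphi(x).
\]
For real numbers $p\ge q\ge0$ we have $(p-q)^2\le p^2-q^2$. Therefore
\[
\|N+2\eps-\phi_\eps\|_\eps^2\le(\|\phi-\varphi\|_\eps+5\eps)^2-\|\phi_\eps-\varphi\|_\eps^2 .
\]
As $\eps\downarrow0$ we have $\phi_\eps\uparrow\phi$, so $\|\phi-\phi_\eps\|_\eps\to0$ and the right-hand side tends to $0$. Thus $\|N-\phi\|_\eps\to0$, uniformly in $m$, $\psi$ and $N$. Truncation does not increase $|N-\phi|$, and the complement of the ball contributes at most $4M^2\P(\xi\notin\Bb_\eps)$.
\end{proof}

\subsection{The scheme}
As in \cite{KLW}, we now also assume that $b,\sigma,f$ are $\frac12$-H\"older in time, uniformly in the other variables. Let $X=X^{0,x}$. Divide $[r_k,r_{k+1}]$ by a grid $\pi_k=\{t_{k,0}<\dots<t_{k,n_k}\}$ whose mesh vanishes as $n_k\to\infty$. Let $X_{k,i}$ be the Euler scheme of $X$ at time $t_{k,i}$, and let $\xi_k$ be its value at time $r_k$. For $k\ge1$ the law of $\xi_k$ has full support, because $\sigma$ is invertible. Let $L$ be a Lipschitz constant of the functions $\tilde v^\Rc(r_k,\cdot)$.

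Start from $\psi_\kappa=g$ and perform the following operations for $k=\kappa-1,\dots,0$.
\begin{enumerate}[(a)]
\item Set $\Vc_{k,n_k}=[N]_M$, where $N$ solves \eqref{NNF} with the data $\xi_{k+1}$, $\psi_{k+1}$, $\eps_{k+1}$, $m^1_{k+1}$.
\item For $i=n_k-1,\dots,0$, let $h$ and $\Delta B$ be the increments of time and of $B$ over $[t_{k,i},t_{k,i+1}]$. Choose $(\Vc_{k,i},\Zc_{k,i})\in(\NN_{m^3_k})^{1+d}$ to minimize
\begin{equation}\label{loss}
\E\big|\zeta-y+hf(t_{k,i},X_{k,i},y,z)-z\cdot\Delta B\big|^2,
\end{equation}
where $\zeta=\Vc_{k,i+1}(X_{k,i+1})$ and $(y,z)=(\Vc_{k,i},\Zc_{k,i})(X_{k,i})$.
\item If $k\ge1$, set $\psi_k=[N]_M$, where $N\in\NN_{m^2_k}$ minimizes $\|[N]_M-\Vc_{k,0}\|_{\xi_k,\eps_k}$ subject to $|DN|\le L+1$ on $\Bb_{\eps_k}$.
\end{enumerate}

\begin{Remark}\label{rem}\rm
Apart from notation and misprints, this is Algorithm 1 of \cite{KLW} with two amendments. First, we include the biases $\beta_i$. Without them and with $\rho=\tanh$, every network vanishes at $0$, so \eqref{NNF} has no admissible point for $\psi=1$ and $\eps<1$. Second, the constraint in (c) is printed there as $|\sum_i\lambda_i\alpha_i|\le(L+1)/|\rho'(0)|$. It is introduced as a Lipschitz bound, but it controls only $DN(0)$. We impose the Lipschitz bound itself, and make no claim about the printed variant. Neither point concerns Theorem \ref{main}.
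\end{Remark}

\subsection{Convergence of the scheme}
Let $\Yc^k_s=(P_{s,r_{k+1}}v^\Rc(r_{k+1},\cdot))(X_s)$ for $s\in[r_k,r_{k+1}]$. Up to a factor $2$, the error considered in \cite{KLW} is
\[
\mathrm{Err}=\max_{k,i}\E\big|\Yc^k_{t_{k,i}}-\Vc_{k,i}(X_{k,i})\big|^2+\sum_{k}\sum_{i<n_k}\E\int_{t_{k,i}}^{t_{k,i+1}}\big|Z^\Rc_s-\Zc_{k,i}(X_{k,i})\big|^2ds .
\]

\begin{Theorem}\label{thmNN}
Send the $\eps_k$ to $0$ and the other parameters to infinity, one after another, in the order
\[
m^1_\kappa,\ \eps_\kappa;\qquad m^3_k,\ n_k,\ m^2_k,\ m^1_k,\ \eps_k\quad(k=\kappa-1,\dots,1);\qquad m^3_0,\ n_0 .
\]
Then the iterated upper limit of $\mathrm{Err}$ is $0$.
\end{Theorem}

We use the classical backward Euler scheme. For small $h$, one step of it maps $\zeta\in L^2$ continuously to the solution $(\bar y,\bar z)\in L^2$ of
\[
\bar z=h^{-1}\E[\zeta\Delta B|\Fc_{t_{k,i}}],\qquad\bar y=\E[\zeta|\Fc_{t_{k,i}}]+hf(t_{k,i},X_{k,i},\bar y,\bar z).
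\]
For a Lipschitz terminal function and a starting point $x$ at time $r_k$, its squared error on $[r_k,r_{k+1}]$, measured as in $\mathrm{Err}$, is at most $C(1+|x|^2)|\pi_k|$ \cite{BT04,Zh04}.

\begin{proof}
We show by backward induction on $k$ that, in the limits up to and including $\eps_{k+1}$,
\begin{equation}\label{ind}
\Vc_{k,n_k}(\xi_{k+1})\longrightarrow v^\Rc(r_{k+1},\xi_{k+1})\quad\text{in }L^2 .
\end{equation}
The vector $\xi_{k+1}$ stays fixed during these limits. For $k=\kappa-1$ this is Proposition \ref{propF}. Assume \eqref{ind} for some $k$.

\step{Step 1. The interval $[r_k,r_{k+1}]$.}
As in \cite{HPW20}, orthogonality shows that \eqref{loss} equals a term independent of $(y,z)$ plus
\[
\E\big|\bar y-y-h\big(f(\cdot,\bar y,\bar z)-f(\cdot,y,z)\big)\big|^2+h\,\E|\bar z-z|^2 .
\]
For fixed small $h$, this lies between two positive multiples of $\E|\bar y-y|^2+\E|\bar z-z|^2$. Moreover $(\bar y,\bar z)$ is a function of $X_{k,i}$ which depends continuously on $\zeta$. By density in $L^2$ and backward induction on $i$, the outputs of (b) converge as $m^3_k\to\infty$ to the backward Euler scheme with terminal function $v^\Rc(r_{k+1},\cdot)$.

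As $n_k\to\infty$, that scheme converges to the solution of the BSDE along $X^{r_k,\xi_k}$. In particular $\Vc_{k,0}(\xi_k)\to\tilde v^\Rc(r_k,\xi_k)$ in $L^2$. By the stability of Lipschitz SDEs and BSDEs \cite{EKPQ97}, the contribution of this interval to $\mathrm{Err}$ has upper limit at most
\[
C\,\E|\xi_k-X_{r_k}|^2\le C\sum_{j<k}|\pi_j| .
\]
This vanishes in the remaining limits.

\step{Step 2. The date $r_k$, for $k\ge1$.}
The function $\varphi=\tilde v^\Rc(r_k,\cdot)$ is $L$-Lipschitz and bounded by $M$. By mollification and density, it is a uniform limit on $\Bb_{\eps_k}$ of networks admissible in (c). With Step 1 this gives $\|\psi_k-\varphi\|_{\xi_k,\eps_k}\to0$ as $m^2_k\to\infty$. The functions $\psi_k$ are bounded by $M$ and $(L+1)$-Lipschitz on $\Bb_{\eps_k}$, and $\xi_k$ has full support. By Ascoli's theorem the convergence is therefore uniform on $\Bb_{\eps_k}$. Proposition \ref{propF} now gives \eqref{ind} for $k-1$.
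\end{proof}

By Corollary \ref{cor}, a further limit along $\Rc=\Rc^n$ shows that the scheme converges to the minimal solution $(Y,Z)$ on $[0,T)$.

\begin{thebibliography}{99}

\bibitem{BP90} M.~T. Barlow and P.~Protter.
\newblock On convergence of semimartingales.
\newblock In {\em S\'eminaire de Probabilit\'es XXIV}, Lecture Notes in Mathematics 1426, pages 188--193. Springer, 1990.

\bibitem{BM92} L.~Boccardo and F.~Murat.
\newblock Almost everywhere convergence of the gradients of solutions to elliptic and parabolic equations.
\newblock {\em Nonlinear Analysis}, 19(6):581--597, 1992.

\bibitem{BEM18} B.~Bouchard, R.~Elie, and L.~Moreau.
\newblock Regularity of BSDEs with a convex constraint on the gains-process.
\newblock {\em Bernoulli}, 24(3):1613--1635, 2018.

\bibitem{BT04} B.~Bouchard and N.~Touzi.
\newblock Discrete-time approximation and Monte-Carlo simulation of backward stochastic differential equations.
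\newblock {\em Stochastic Processes and their Applications}, 111(2):175--206, 2004.

\bibitem{BCS98} M.~Broadie, J.~Cvitani\'c, and H.~M. Soner.
\newblock Optimal replication of contingent claims under portfolio constraints.
\newblock {\em The Review of Financial Studies}, 11:59--79, 1998.

\bibitem{CEK15} J.-F. Chassagneux, R.~Elie, and I.~Kharroubi.
\newblock When terminal facelift enforces Delta constraints.
\newblock {\em Finance and Stochastics}, 19(2):329--362, 2015.

\bibitem{CKS98} J.~Cvitani\'c, I.~Karatzas, and H.~M. Soner.
\newblock Backward stochastic differential equations with constraints on the gains-process.
\newblock {\em The Annals of Probability}, 26(4):1522--1551, 1998.

\bibitem{EKPQ97} N.~El~Karoui, S.~Peng, and M.-C. Quenez.
\newblock Backward stochastic differential equations in finance.
\newblock {\em Mathematical Finance}, 7(1):1--71, 1997.

\bibitem{Ho91} K.~Hornik.
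\newblock Approximation capabilities of multilayer feedforward networks.
\newblock {\em Neural Networks}, 4(2):251--257, 1991.

\bibitem{HPW20} C.~Hur\'e, H.~Pham, and X.~Warin.
\newblock Deep backward schemes for high-dimensional nonlinear PDEs.
\newblock {\em Mathematics of Computation}, 89:1547--1579, 2020.

\bibitem{KLP15} I.~Kharroubi, N.~Langren\'e, and H.~Pham.
\newblock Discrete time approximation of fully nonlinear HJB equations via BSDEs with nonpositive jumps.
\newblock {\em The Annals of Applied Probability}, 25(4):2301--2338, 2015.

\bibitem{KLW} I.~Kharroubi, T.~Lim, and X.~Warin.
\newblock Discretization and machine learning approximation of BSDEs with a constraint on the gains-process.
\newblock arXiv:2002.02675, 2020. Our references are to this version.

\bibitem{Nu06} D.~Nualart.
\newblock {\em The Malliavin Calculus and Related Topics}.
\newblock Springer, second edition, 2006.

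\bibitem{Peng99} S.~Peng.
\newblock Monotonic limit theorem of BSDE and nonlinear decomposition theorem of Doob--Meyer's type.
\newblock {\em Probability Theory and Related Fields}, 113(4):473--499, 1999.

\bibitem{Zh04} J.~Zhang.
\newblock A numerical scheme for BSDEs.
\newblock {\em The Annals of Applied Probability}, 14(1):459--488, 2004.

\end{thebibliography}
\end{document}
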